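\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper, total={6in, 9.5in}]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\lead}{\operatorname{lead}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}

\title{Unmixing highly mixed grain size distribution data from two specimens via common shape constrained end member analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
End member analysis (EMA) writes grain size distributions as mixtures of a few end members (EMs). Uniqueness theorems based on volume need as many specimens as EMs, and exact zeros in the abundances or in the EMs. Highly mixed lognormal or Weibull EMs provide no zeros. We assume instead that, on the logarithmic size axis, the EMs are shifted and stretched copies of one \emph{unknown} curve. We prove that two specimens then determine the number of EMs, the EMs and their abundances. This holds for any number of EMs, for any overlap between them, and for all abundances outside the zero set of a polynomial. Besides finite moments, the only condition on the curve is that one specimen would suffice if the curve were known, and this condition is necessary. Under a standard regularity condition, the abundances and the relative positions and widths of the EMs can be estimated at the parametric rate.
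\end{abstract}

\section{Introduction}\label{S:int}

Sedimentologists use end member analysis (EMA) to separate the sources and transport processes that are superposed in grain size distribution (GSD) data \citep{weltje1997, paterson2015}. Let $x$ be the logarithm of grain size. The specimens $P_1,\dots,P_I$ are probability distributions of $x$, and the model is
\begin{equation}\label{E:ema}
P_i=\sum_{k=1}^K W_{ik}\,g_k,\qquad \bm W\ge 0,\quad \bm W\bm 1=\bm 1 .
\end{equation}
The distributions $g_1,\dots,g_K$ are the end members (EMs), collected in $\bm G$, and $\bm W$ is the abundance matrix. Measurement error and the grouping into size classes are treated in Section~\ref{S:stab}.

Model (\ref{E:ema}) has many solutions. Choosing the EMs that lie closest to the specimens works only if enough abundances are close to zero. For highly mixed data, where none is, \citet{vanderark1999} and \citet{zhang2020} choose EMs that are far apart. \citet{qi2026a} proposed to maximize the volume $\det(\bm G\bm G^T)$, and proved uniqueness when $\bm W$ has rank $K$ and $\bm G$ is sufficiently scattered; see also \citet{qi2026b,qi2026c}. This parallels the theory of volume criteria in nonnegative matrix factorization \citep{fu2018, barbarino2025, vuthanh2026}. The scattering condition requires every EM to vanish in at least $K-1$ size classes.

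Lognormal EMs, on which these methods are tested, vanish nowhere, and the resulting bias need not be small. Let $g_1,g_2,g_3$ be the normal densities with means $-1,0,1$ and variance $1$, and let
\begin{equation}\label{E:example}
\bm W=\begin{pmatrix}0.30&0.30&0.40\\0.40&0.35&0.25\end{pmatrix}.
\end{equation}
Put $\tau=e^{-1}$. Since $g_1g_3=\tau g_2^2$, the function
\[
\tilde g_1=\frac{g_1-2\tau g_2+\tau g_3}{1-\tau}=\frac{(\sqrt{g_1}-\sqrt{\tau g_3})^2}{1-\tau}
\]
is a density, and it is not unimodal. It can replace $g_1$ whenever $W_{i3}\ge\tau W_{i1}$ for all $i$, however many such specimens there are. The replacement multiplies the volume by $(1-\tau)^{-2}\approx2.5$. Thus the true EMs do not have maximum volume.

The usual remedy is parametric EMA, in which the analyst declares the EMs to be lognormal, or Weibull, or of some other type \citep{paterson2015}. The answer then depends on the declared type. On the $x$ axis, the lognormal and Weibull families each consist of the shifted and stretched copies of a single curve. We keep this structure and leave the curve unknown. We call the model common shape constrained EMA (CSC-EMA). Our main result is that \emph{not knowing the curve costs exactly one more specimen}, whatever $K$ is. No zeros, separation, symmetry or unimodality are assumed, and $\bm W$ may have rank $2$.

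The closest earlier work concerns shifts alone. \citet{bordes2006} and \citet{hunter2007} identify two or three shifted copies of an unknown symmetric density from one sample. \citet{hunter2007} point out that different scales would undermine the convolution structure on which their theory rests. \citet{gassiat2016} identify $K$ shifted copies of an arbitrary distribution from two dependent observations, provided that a $K\times K$ matrix is nonsingular. This is the analogue of $\operatorname{rank}(\bm W)=K$. In blind deconvolution, \citet{xu1995} identify two coprime filters $p_1,p_2$ from their outputs by the cross relation $p_2*(p_1*f)=p_1*(p_2*f)$, which removes the unknown input $f$.

We borrow the idea of a cross relation. Shifts and stretches do not commute, so we obtain the relation from a counting argument of \citet{tamari1954}. The main difficulty is then to show that it has only one solution with $K$ terms, without the use of greatest common divisors. To the best of our knowledge, this step (Proposition~\ref{P:rigid}) and the resulting theorems are new.

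Section~\ref{S:uniq} proves the uniqueness theorem. Section~\ref{S:alg} gives an algorithm based on moments. Section~\ref{S:stab} proves stability under noise, and Section~\ref{S:con} concludes.

\section{Uniqueness theorem under the common shape assumption}\label{S:uniq}

We first fix notation and give three lemmas. Let $\Aff$ be the group of maps $a(x)=\mu+\sigma x$ with $\sigma>0$. For a measure $\nu$, the image $a\nu$ is called a \emph{copy} of $\nu$. If $\nu$ has density $f$, then $a\nu$ has density $\sigma^{-1}f((x-\mu)/\sigma)$. Distinct maps give distinct copies of a nondegenerate distribution.

Let $\cR$ be the complex group ring of $\Aff$. Its elements are the finite formal sums $\sum_a c_a a$, and they act on measures by linearity. A \emph{monomial} is an element $c\gamma$ with $c\ne0$ and $\gamma\in\Aff$. The support $\supp p$ of a vector $p\in\cR^I$ is the set of maps that occur in some entry. We write $\cR_A$ for the elements supported in $A$.

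Order $\Aff$ by comparing $\sigma$ first and $\mu$ next. This total order is preserved by multiplication on either side. Hence the highest terms satisfy $\lead(uv)=\lead(u)\lead(v)$, and $\cR$ has no zero divisors. Comparing largest elements also shows that, for a finite nonempty set $A$,
\begin{equation}\label{E:noper}
A\gamma=A\gamma'\quad\Longrightarrow\quad\gamma=\gamma' .
\end{equation}

\begin{lemma}[\citealp{tamari1954}]\label{L:ore}
For each finite $A\subset\Aff$ there is a finite $E\subset\Aff$ such that every $p\in\cR_A^2$ satisfies $r_1p_1+r_2p_2=0$ for some nonzero $r\in\cR_E^2$. Moreover, $\cR$ lies in a skew field $\cF$ whose elements have the form $uv^{-1}$ with $u,v\in\cR$.
\end{lemma}

\begin{proof}
The group $\Aff$ is solvable and hence amenable, so there is a finite set $E$ with $|EA|<2|E|$. The linear map $r\mapsto r_1p_1+r_2p_2$ from $\cR_E^2$ to $\cR_{EA}$ then has a nonzero kernel. Thus any two nonzero elements have a nonzero common left multiple. The anti-automorphism $a\mapsto a^{-1}$ gives common right multiples. The last claim is Ore's theorem \citep[Section 10]{lam1999}.
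\end{proof}

For nonzero $p,q\in\cR^I$, write $p\sim q$ if $q=pz$ for some $z\in\cF$. This is an equivalence relation.

\begin{lemma}\label{L:elim}
Let $f,h$ belong to a left $\cR$-module, and suppose that $yf\ne0$ for all nonzero $y\in\cR$. If $p,q\in\cR^I$, $p_1\neq0$ and $p_if=q_ih$ for all $i$, then $p\sim q$.
\end{lemma}

\begin{proof}
We have $q_1\ne0$ because $p_1f\ne0$. Suppose that $yh=0$ with $y\ne0$. Choose nonzero $u,v$ with $uq_1=vy$. Then $up_1f=uq_1h=0$, which is impossible. So no nonzero element of $\cR$ annihilates $h$.

By Lemma~\ref{L:ore} there are $u_i,v_i\in\cR$ with
\begin{equation}\label{E:cross}
u_ip_1=v_ip_i,\qquad v_i\ne0 .
\end{equation}
Then $(u_iq_1-v_iq_i)h=(u_ip_1-v_ip_i)f=0$, so $u_iq_1=v_iq_i$. Hence $q_i=p_ip_1^{-1}q_1$ for all $i$.
\end{proof}

\begin{lemma}\label{L:inj}
Let $\nu$ be a finite signed measure with finite absolute moments of all orders. If $\sum_kw_ka_k\nu=0$ with all $w_k>0$, then $\nu=0$.
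\end{lemma}

\begin{proof}
The $n$th moment of $\sum_kw_ka_k\nu$ is $\sum_kw_k\sigma_k^n$ times the $n$th moment of $\nu$, plus a combination of lower moments. So all moments of $\nu$ vanish. Therefore $\hat\nu(\xi)=\int e^{\mathrm i\xi x}d\nu$ is $O(|\xi|^N)$ at $0$ for every $N$.

Take Fourier transforms and collect the terms with the largest scale. After rescaling $\xi$ we obtain
\[
|Q(\xi)\hat\nu(\xi)|\le C\,m(\theta|\xi|),\qquad m(s)=\max_{|\xi|\le s}|\hat\nu(\xi)|,
\]
where $0<\theta<1$ and $Q$ is an exponential sum with $Q(0)>0$. For small $s$ this gives $m(s)\le C'm(\theta s)\le C'^{\,n}m(\theta^ns)$, which tends to $0$ as $n\to\infty$. Since the zeros of $Q$ are isolated, $m(s)=0$ implies $m(s/\theta)=0$. Hence $\hat\nu=0$.
\end{proof}

A \emph{CSC-EMA solution} is a solution of (\ref{E:ema}) whose EMs are copies of one probability distribution. We suppose that the data come from such a solution, with $K\ge2$ and
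\[
g_k=a_kf,\qquad a_k(x)=\mu_k+\sigma_kx,\qquad A=\{a_1,\dots,a_K\}.
\]
The $a_k$ are distinct, and $f$ is a density with finite moments of all orders. Nothing is assumed about the shape used by any other solution.

\begin{definition}
The solution $(\bm W,\bm G)$ is \emph{essentially unique} if every CSC-EMA solution with at most $K$ EMs has exactly $K$ EMs and equals $(\bm W,\bm G)$ after relabelling them.
\end{definition}

In particular, $K$ is then identified as the smallest number of EMs that fits the data. We need one assumption on the shape.

\medskip
{\bf Assumption A1}: The copies of $f$ are linearly independent. That is, $yf\neq0$ for all nonzero $y\in\cR$.
\medskip

By \citet{yakowitz1968}, A1 says exactly that finite mixtures of copies of $f$ are identifiable when $f$ is known.

\begin{theorem}\label{T:main}
For every set $A$ of $K$ maps there is a real polynomial $\Delta_A$ in two abundance vectors, not zero for all such pairs and independent of $f$, with the following property. Under Assumption A1, $(\bm W,\bm G)$ is essentially unique if one of these conditions holds:
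\begin{enumerate}
\item[(a)] $\Delta_A$ is nonzero at some two rows of $\bm W$;
\item[(b)] the numbers $\log(\sigma_k/\sigma_1)$, $k=2,\dots,K$, are linearly independent over $\mathbb Q$, and $\bm W$ has a $2\times K$ submatrix with pairwise linearly independent columns;
\item[(c)] $\operatorname{rank}(\bm W)=K$.
\end{enumerate}
\end{theorem}

Part (a) is the main case. For every choice of EMs, it covers all pairs of specimens outside a closed set of measure zero, including pairs whose abundances are arbitrarily close to $1/K$. Part (b) says that, for almost all widths, it suffices that the $K$ abundance ratios between two specimens are distinct. Part (c) has no exceptional set.

The proof rests on a property of the vector $p\in\cR^I$ with entries $p_i=\sum_kW_{ik}a_k$.

\begin{definition}
The vector $p$ is \emph{rigid} if $\supp p=A$, and every $q\sim p$ with $|\supp q|\le K$ has the form $q=p\,c\gamma$ for a monomial $c\gamma$.
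\end{definition}

\begin{proposition}\label{P:rigid}
There is a polynomial $\Delta_A$ as in Theorem~\ref{T:main} such that each of (a), (b) and (c) implies that $p$ is rigid.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Consider a solution with abundances $\bm W'$ and EMs $b_1h,\dots,b_{K'}h$, where $K'\le K$. Put $q_i=\sum_lW'_{il}b_l$. Then $p_if=P_i=q_ih$, so $p\sim q$ by Lemma~\ref{L:elim}. Rigidity gives $q=p\,c\gamma$. Hence $K'=K$ and, after relabelling, $b_k=a_k\gamma$ and $\bm W'=c\bm W$. The row sums give $c=1$.

Thus $p_1(\gamma h-f)=0$. The distribution $h$ has all moments, because $P_1$ dominates a positive multiple of a copy of $h$. By Lemma~\ref{L:inj}, $\gamma h=f$. Therefore $b_kh=g_k$ for all $k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:rigid}]
If $(p_1,p_2)$ is rigid, then so is $p$, because the first two entries of $q=pz$ determine $z$. So we may take $I=2$ for (a) and (b). Steps 1--5 prove (a).

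We use two standard facts about a morphism of complex projective varieties \citep[Lectures 3 and 11]{harris1992}. First, its image is closed, and so is the set of points whose fibre has positive dimension. Second, if the source is irreducible and some nonempty fibre is finite, then source and image have the same dimension.

\smallskip
Step 1: \emph{The relation $\sim$ is algebraic.} For a finite nonempty $B\subset\Aff$, let $\mathbb P_B$ be the projective space of $\cR_B^2$. It has dimension $2|B|-1$. Put
\[
Z_B=\{(p,q)\in\mathbb P_A\times\mathbb P_B:\ p\sim q\}.
\]
Fix the set $E$ that Lemma~\ref{L:ore} gives for $A$. For nonzero $r\in\cR^2$, the solutions of $r_1y_1+r_2y_2=0$ in $\cF^2$ form a one-dimensional right subspace. Hence $p\sim q$ if and only if the linear map
\[
r\longmapsto(r_1p_1+r_2p_2,\ r_1q_1+r_2q_2)
\]
is not injective on $\cR_E^2$. This is the vanishing of certain minors, so $Z_B$ is Zariski closed. Its fibre over $p$ is the projectivization of the linear space $p\cF\cap\cR_B^2$. Its image $Y_B$ in $\mathbb P_A$ is closed.

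\smallskip
Step 2: \emph{A test point.} Let $a_-$ and $a_+$ be the smallest and largest elements of $A$. Define the width $\omega(A)=a_+a_-^{-1}\in\Aff$ and the point
\[
p^A=\Bigl(a_-,\ \sum_{a\in A}a\Bigr)\in\mathbb P_A .
\]
Suppose that $q=p^Az$ is a nonzero element of $\cR_B^2$. Then $z=a_-^{-1}q_1$ lies in $\cR$. Let $z_-\le z_+$ be the extreme elements of its support. We have $a_-z_-\in\supp q_1$ and $a_+z_+\in\supp q_2$, so both belong to $B$. Therefore
\begin{equation}\label{E:width}
\omega(B)\ \ge\ a_+z_+z_-^{-1}a_-^{-1}\ \ge\ \omega(A).
\end{equation}
If $\omega(B)=\omega(A)$, then $z_+=z_-$. In that case $z$ is a monomial $c\gamma$, and $A\gamma=\supp q_2\subseteq B$.

\smallskip
Step 3: \emph{Solutions supported in $A$.} Take $B=A$ in Step 2. By (\ref{E:noper}), $\gamma=\id$, so the fibre of $Z_A$ over $p^A$ is one point. Each fibre of $Z_A$ is a projective linear space containing its base point. It follows that there is a proper closed subset $\cN_0\subset\mathbb P_A$ with
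\begin{equation}\label{E:single}
p\cF\cap\cR_A^2=\mathbb Cp\qquad\text{for all }p\notin\cN_0 .
\end{equation}

\smallskip
Step 4: \emph{If $|B|\le K$ and $Y_B=\mathbb P_A$, then $B=A\gamma$ for some $\gamma$.} Some irreducible component $Z$ of $Z_B$ maps onto $\mathbb P_A$, so $\dim Z\ge2K-1$. Choose $(p,q)\in Z$ with $p\notin\cN_0$. By (\ref{E:single}) and transitivity, $p$ is the only point of $\mathbb P_A$ equivalent to $q$. So the projection $Z\to\mathbb P_B$ has a fibre consisting of one point, and its image has dimension at least $2K-1$. This forces $|B|=K$, and the image is all of $\mathbb P_B$.

Consequently $p^A$ is equivalent to a point of $\mathbb P_B$, and $p^B$ is equivalent to a point of $\mathbb P_A$. Applying (\ref{E:width}) in both directions gives $\omega(A)=\omega(B)$. By Step 2, $A\gamma\subseteq B$ for some $\gamma$, and so $B=A\gamma$.

\smallskip
Step 5: \emph{Only finitely many sets $B$ matter.} Let $\cN$ be the union of $\cN_0$ and of the sets $Y_B$ for which $B\subseteq(E^{-1}E)^{K-1}$, $|B|\le K$, and $B$ is not of the form $A\gamma$. This union is finite. By Steps 3 and 4, $\cN$ is a proper closed subset of $\mathbb P_A$.

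Let $p\notin\cN$, and let $q\sim p$ with $|\supp q|\le K$. Choose a nonzero $r\in\cR_E^2$ annihilating $p$, and hence $q$. Join $b,b'\in\supp q$ by an edge when $Eb\cap Eb'\neq\emptyset$, and let $q'$ be the restriction of $q$ to one connected component. Different components contribute to $r_1q_1+r_2q_2$ on disjoint sets. So $r$ annihilates $q'$, and $q'\sim p$.

Pick $b_0\in\supp q'$. Then $q'b_0^{-1}\sim p$, and by connectedness its support $B$ lies in $(E^{-1}E)^{K-1}$. Since $p\in Y_B$ and $p\notin\cN$, we have $B=A\gamma$. Thus $q'$ has $K$ terms and equals $q$. By (\ref{E:single}), $qb_0^{-1}\gamma^{-1}$ is a scalar multiple of $p$. Its support is $A$, so $p$ is rigid.

Positive real vectors are Zariski dense, so some positive pair lies outside $\cN$. Rescaling $p_1$ and $p_2$ separately preserves each $Y_B$ and property (\ref{E:single}). Taking $\cN_0$ to be the exact set where (\ref{E:single}) fails, we may therefore assume that this pair has unit row sums. Choose a polynomial that vanishes on $\cN$ but not at this pair, and let $\Delta_A$ be its squared modulus on real arguments. This proves (a).

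\smallskip
Step 6: \emph{Proof of (b).} Let $w_k\in\mathbb R^2$ be the columns of $\bm W$. By rational independence, for any ranking of the indices there is a $\mathbb Q$-linear map $\ell:\mathbb R\to\mathbb R$ that puts the numbers $\ell(\log\sigma_k)$ in that ranking. Order $\Aff$ lexicographically by $(\ell(\log\sigma),\sigma,\mu)$. This order is again preserved by multiplication on either side.

Let $q\sim p$ with $|\supp q|\le K$, and write $qv=pu$ with nonzero $u,v\in\cR$. For each such order, the monomial $c\gamma=\lead(u)\lead(v)^{-1}$ satisfies
\begin{equation}\label{E:lead}
\lead(y^Tq)=\lead(y^Tp)\,c\gamma\qquad\text{for all nonzero }y\in\mathbb C^2 .
\end{equation}
Rank $a_k$ highest. By (\ref{E:lead}) for $y^Tw_k\neq0$, the coefficient vector of $q$ at $a_k\gamma$ is $cw_k$. The $w_k$ are pairwise independent, so $\supp q$ consists of $K$ distinct points $b_k=a_k\gamma_k$ with coefficient vectors $c_kw_k$, $c_k\neq0$. It also follows that $c\gamma=c_k\gamma_k$ for every order that ranks $a_k$ highest.

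Now rank $a_k$ highest and $a_l$ second, and take $y\ne0$ with $y^Tw_k=0$. Then (\ref{E:lead}) reads $\lead(y^Tq)=c_k(y^Tw_l)\,a_l\gamma_k$. Hence $A\gamma_k=\supp q$ for every $k$, and all $\gamma_k$ coincide by (\ref{E:noper}). So $a_l\gamma_k=b_l$, and comparing coefficients gives $c_l=c_k$. Thus $q=p\,c_1\gamma_1$.

\smallskip
Step 7: \emph{Proof of (c).} Let $q=pz$ with $|\supp q|\le K$. Applying a left inverse of $\bm W$ shows that each $a_kz$ is a linear combination of the $q_i$. So $z\in\cR$, and $A\gamma=\supp q$ for every $\gamma\in\supp z$. By (\ref{E:noper}), $z$ is a monomial.
\end{proof}

The theorem cannot be improved in the number of specimens. A single specimen is always a solution with one EM, namely itself. Assumption A1 cannot be weakened either.

\begin{proposition}
If A1 fails, there is a set $A$ such that, for every $I$, the solution is not essentially unique for a nonempty open set of abundance matrices.
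\end{proposition}

\begin{proof}
Take a shortest real linear relation and write it as $a_0f=\sum_{k=1}^Kc_ka_kf$. Then $K\ge2$ and $\sum_kc_k=1$, so we may assume $c_1>0$. We have
\[
P_i=\frac{W_{i1}}{c_1}\,a_0f+\sum_{k\ge2}\Bigl(W_{ik}-\frac{c_kW_{i1}}{c_1}\Bigr)a_kf .
\]
This is a second solution whenever each $W_{i1}$ is small compared with the other entries of its row.
\end{proof}

For example, the uniform density violates A1. On the other hand, A1 holds if $\hat f(\xi)\neq0$ for large $\xi$ and $\hat f(\lambda\xi)/\hat f(\xi)\to0$ as $\xi\to\infty$ for every $\lambda>1$. The argument is classical \citep[cf.][]{holzmann2006}. Divide the Fourier transform of a relation by $\hat f(\sigma\xi)$, where $\sigma$ is the smallest scale that occurs. A nonzero exponential sum with real frequencies would then tend to $0$, which is impossible. This covers lognormal EMs, with $\hat f(\xi)=e^{-\xi^2/2}$, and Weibull EMs, with $\hat f(\xi)=\Gamma(1+\mathrm i\xi)$. Further criteria are given by \citet{bourouihiya2019}.

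\section{Moment elimination algorithm}\label{S:alg}

The unknown shape is infinite-dimensional, but it can be removed from the computation.

\subsection{Finding the abundance matrix and the positions}

Let $\bm m_i$ be the vector of moments of $P_i$ of orders $0,\dots,N$. Consider trial abundances $\bm W'$ and trial maps $b_k(x)=\mu'_k+\sigma'_kx$ with $b_1=\id$. The element $q_i=\sum_kW'_{ik}b_k$ acts on moment vectors through the lower triangular matrix
\[
\bm T_i(n,j)=\binom nj\sum_kW'_{ik}\,(\mu_k')^{n-j}(\sigma_k')^{j},\qquad 0\le j\le n\le N .
\]
Its diagonal is positive. The first specimen therefore fixes the moments $\bm T_1^{-1}\bm m_1$ of the trial shape, and the other specimens test them. This gives the objective
\[
J_N(\bm W',b)=\sum_{i\ge2}\bigl\|\bm m_i-\bm T_i\bm T_1^{-1}\bm m_1\bigr\|_2^2 .
\]
For two specimens it has $4K-4$ free variables.

\begin{proposition}\label{P:mom}
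Suppose that A1 holds, that $p$ is rigid, and that $\int e^{s|x|}f(x)\,dx<\infty$ for some $s>0$. For all sufficiently large $N$, $J_N(\bm W',b)=0$ if and only if, after relabelling the true EMs, $\bm W'=\bm W$ and $b_k=a_ka_1^{-1}$ for all $k$.
\end{proposition}

\begin{proof}
The true parameters give $J_N=0$. The $n$th entry of $\bm m_i-\bm T_i\bm T_1^{-1}\bm m_1$ does not depend on $N\geq n$. It is a rational function of the parameters with positive denominator. By the Hilbert basis theorem, finitely many of the numerators generate the ideal of all of them. So for large $N$, $J_N=0$ implies that all these entries vanish.

There is then a sequence $h$ such that $q_ih$ is the full moment sequence of $p_if$ for every $i$. Sequences form a left $\cR$-module under the triangular action above. For nonzero $y\in\cR$, the measure $yf$ is nonzero and has an analytic Fourier transform, so it has a nonzero moment. Lemma~\ref{L:elim} applies and gives $p\sim q$. Rigidity, the row sums and $b_1=\id$ complete the proof.
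\end{proof}

\subsection{Finding the end members}

Once $\bm W'$ and $b$ are known, the equation $q_1h=P_1$ is linear in $h$. By Lemma~\ref{L:inj}, its only solution among probability distributions is $h=g_1$. For exact data the procedure is as follows.

\medskip
\noindent{\bf Algorithm 1} (moment elimination).
\begin{enumerate}
\item Compute the moments $\bm m_i$ up to a sufficiently large order $N$.
\item For $K'=1,2,\dots$, minimize $J_N$ over $K'$ maps and their abundances. Stop when the value $0$ is attained.
\item Solve $q_1h=P_1$ for a probability distribution $h$. Return $\bm W'$ and the EMs $b_kh$.
\end{enumerate}
The second step is a nonconvex problem, and Proposition~\ref{P:mom} describes its global solutions only.

\subsection{Applying the results to the example in the Introduction}

Let $t$ be the shift by $1$. In (\ref{E:example}) we have $A=\{1,t,t^2\}$ and
\[
p_1=0.3+0.3t+0.4t^2,\qquad p_2=0.4+0.35t+0.25t^2 .
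\]
These quadratics have nonreal roots and are not proportional, so they are coprime. Their span contains neither $1$ nor $t^2$. We check directly that $p$ is rigid.

If $q\sim p$, then $p_2q_1=p_1q_2$. This equation also holds for the part of $q$ in each coset $\{t^j\gamma:j\in\mathbb Z\}$. By coprimality, each nonzero part is a right translate of $pz$ for a polynomial $z(t)$ with $z(0)\ne0$.

Suppose that $|\supp q|\le3$ and that $z$ has a root $\zeta$. Then $p_1z$ and $p_2z$ span the same space as $t^m-\zeta^m$ and $t^n-\zeta^n$ for some $0<m<n$. Their greatest common divisor $z$ has degree $\gcd(m,n)$, and this must equal $n-2$. Hence $(m,n)$ is $(1,3)$, $(2,3)$ or $(2,4)$. In each case, division by $z$ puts $1$ or $t^2$ in the span of $p_1,p_2$, a contradiction. So $z$ is constant, and this part of $q$ already has three terms. Thus $p$ is rigid.

The proof of Theorem~\ref{T:main} uses (a)--(c) only through rigidity. So the two specimens in (\ref{E:example}) determine all three EMs, without any knowledge that they are lognormal. Exceptional abundances do exist. The rows $(0.2,0.5,0.3)$ and $(0.3,0.5,0.2)$ are also explained by the two EMs $(g_1+g_2)/2$ and $(g_2+g_3)/2$.

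\section{Stability theorem for noisy data}\label{S:stab}

We measure errors by the largest difference between cumulative curves, $\|\nu\|=\sup_x|\nu((-\infty,x])|$. This norm is invariant under $\Aff$. Replacing $f$ by $g_1$, we assume $a_1=\id$. Then $a_k$ gives the position and width of the $k$th EM relative to the first.

\medskip
{\bf Assumption A2}: The density $f$ is continuously differentiable, and $(1+|x|)f(x)$ is bounded. If $y_0f+y_1f'+y_2(xf)'=0$ with $y_0,y_1,y_2\in\cR$, then $y_0=y_1=y_2=0$.
\medskip

The last condition is the first-order identifiability used for mixtures with a known shape \citep{ho2016}. It implies A1.

Lognormal and Weibull EMs satisfy A2. For both, $\hat f'/\hat f$ tends to infinity in modulus and grows at most linearly, while $\hat f(\lambda\xi)/\hat f(\xi)$ decays exponentially or faster for $\lambda>1$. Rescale $\xi$ so that the smallest scale in a relation is $1$, and divide its Fourier transform by $\hat f(\xi)$. This gives $Q_0+\xi Q_1+\xi(\hat f'/\hat f)Q_2\to0$, where the $Q_j$ are exponential sums, not all zero. Comparing rates of growth gives $Q_2=0$, then $Q_1=0$, then $Q_0=0$, a contradiction.

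\begin{theorem}\label{T:stab}
Suppose that A2 holds and that $p$ is rigid, as it is under any of (a), (b), (c). Let $\bm W'$ be an $I\times K$ abundance matrix, and let $g'_1,\dots,g'_K$ be copies of an arbitrary distribution, such that
\[
\max_i\Bigl\|\sum_kW'_{ik}g'_k-P_i\Bigr\|\le\varepsilon .
\]
Label the $g'_k$ so that $\max_k\|g'_k-g_k\|$ is smallest, and write $g'_k=b_kg'_1$ with $b_k(x)=\mu'_k+\sigma'_kx$. There are $C,\varepsilon_0>0$, depending only on $(\bm W,\bm G)$, such that:
\begin{enumerate}
\item[(i)] $\max_k\|g'_k-g_k\|\to0$ as $\varepsilon\to0$, uniformly over all such fits;
\item[(ii)] if $\varepsilon\le\varepsilon_0$, then $|W'_{ik}-W_{ik}|$, $|\mu'_k-\mu_k|$ and $|\sigma'_k-\sigma_k|$ are at most $C\varepsilon$;
\item[(iii)] if also the row space of $\bm W$ contains a vector $c$ with $|c_k|>\sum_{l\ne k}|c_l|$ for some $k$, then $\max_l\|g'_l-g_l\|\le C\varepsilon$.
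\end{enumerate}
\end{theorem}

The condition in (iii) holds, for example, when $\operatorname{rank}(\bm W)=K$. The proof follows the compactness scheme of \citet{chen1995} and \citet{ho2016}. The additional point is that the cross relation (\ref{E:cross}) removes the error in the shape.

\begin{proof}
Step 1: \emph{Consistency.} Take a sequence of fits $(\bm W^n,\bm G^n)$ with $\varepsilon_n\to0$. Along a subsequence, $\bm W^n\to\bm W^\infty$. If $W^\infty_{ik}>0$, then for large $n$ and every interval $S$,
\[
g^n_k(S)\le\bigl(P_i(S)+2\varepsilon_n\bigr)/W^n_{ik}.
\]
So the $g^n_k$ are tight, and their weak limits have no atoms. Along a further subsequence they converge for every $k$ with a nonzero column in $\bm W^\infty$.

By the convergence of types theorem \citep[Theorem 14.2]{billingsley1995}, the maps relating these EMs converge in $\Aff$, and the limits are copies of one another. The limit is thus a CSC-EMA solution with at most $K$ EMs. By the proof of Theorem~\ref{T:main}, it is $(\bm W,\bm G)$ up to labelling. Weak convergence to a continuous distribution is uniform, which proves (i). With the chosen labelling we also get $\bm W^n\to\bm W$, $b^n_k\to a_k$, and $h^n:=g^n_1\to f$.

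\smallskip
Step 2: \emph{Linearization.} Write $a_k^{-1}b^n_k(x)=x+\alpha^n_k+\beta^n_kx$, so that $\alpha^n_1=\beta^n_1=0$. Let $\delta_n$ be the largest absolute entry of $(\bm W^n-\bm W,\alpha^n,\beta^n)$. If (ii) fails, there is a sequence with $\delta_n>0$, $\delta_n\to0$ and $\varepsilon_n/\delta_n\to0$. We may assume that
\[
\delta_n^{-1}(\bm W^n-\bm W,\alpha^n,\beta^n)\to(\bm V,\alpha,\beta)\ne0 .
\]
Here $\bm V\bm 1=\bm 0$ and $\alpha_1=\beta_1=0$. Put $q^n_i=\sum_kW^n_{ik}b^n_k$ and take $u_i,v_i$ from (\ref{E:cross}). Since $u_ip_1=v_ip_i$,
\begin{equation}\label{E:lin}
\bigl[u_i(q^n_1-p_1)-v_i(q^n_i-p_i)\bigr]h^n=u_i(q^n_1h^n-P_1)-v_i(q^n_ih^n-P_i).
\end{equation}
The right side has norm $O(\varepsilon_n)$. For smooth compactly supported $\varphi$, the function $\delta_n^{-1}[\varphi(x+\alpha^n_k+\beta^n_kx)-\varphi(x)]$ converges uniformly to $(\alpha_k+\beta_kx)\varphi'(x)$. Since $h^n\to f$ weakly, we have in the sense of distributions
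\[
\delta_n^{-1}(q^n_i-p_i)h^n\to y^0_if-y^1_if'-y^2_i(xf)',
\]
where
\[
y^0_i=\sum_kV_{ik}a_k,\qquad y^1_i=\sum_kW_{ik}\alpha_ka_k,\qquad y^2_i=\sum_kW_{ik}\beta_ka_k .
\]
Divide (\ref{E:lin}) by $\delta_n$ and pass to the limit. By A2, $u_iy^j_1=v_iy^j_i$ for all $i$ and for $j=0,1,2$.

\smallskip
Step 3: \emph{Rigidity.} The last identity says that $y^j=p\,p_1^{-1}y^j_1$. Each $y^j$ is supported in $A$. By rigidity and (\ref{E:noper}), $y^j=c_jp$ for a scalar $c_j$, possibly zero. Hence $\bm V=c_0\bm W$, and the row sums give $c_0=0$. No column of $\bm W$ is zero, so $\alpha_k=c_1$ and $\beta_k=c_2$ for all $k$. Since $\alpha_1=\beta_1=0$, we get $(\bm V,\alpha,\beta)=0$. This contradiction proves (ii).

\smallskip
Step 4: \emph{The shape.} Put $h=g'_1$ and $q_i=\sum_kW'_{ik}b_k$. By (ii) and the bound on $(1+|x|)f$, we have $\|(b_k-a_k)f\|=O(\varepsilon)$. Hence $\|q_i(h-f)\|=O(\varepsilon)$ for all $i$. Write $c^T=y^T\bm W$ and put $c'^T=y^T\bm W'$. Then
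\[
\Bigl(|c'_k|-\sum_{l\ne k}|c'_l|\Bigr)\|h-f\|\le\Bigl\|\sum_lc'_lb_l(h-f)\Bigr\|=O(\varepsilon).
\]
The first factor is bounded below for small $\varepsilon$, so $\|h-f\|=O(\varepsilon)$. Finally, $g'_l-g_l=b_l(h-f)+(b_l-a_l)f$, which gives (iii).
\end{proof}

To apply the theorem, suppose that each measured cumulative curve is within $\eta$ of the true one. Choose any common shape model with $K$ EMs that is within $2\eta$ of the measurements. The true model is one such choice, and Theorem~\ref{T:stab} applies with $\varepsilon=3\eta$.

If each specimen is measured from $n$ independent draws, then $\eta=\sqrt{\log(2I/\rho)/(2n)}$ works with probability at least $1-\rho$ \citep{massart1990}. The errors in (ii) are then of order $n^{-1/2}$, as they would be if the shape were known. Grouping into size classes adds to $\eta$ at most the largest mass of a class. Likewise, EMs that are only within $\eta'$ of a common shape model add $\eta'$ to $\eta$.

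\section{Conclusion}\label{S:con}

We have shown that highly mixed GSD data can be unmixed exactly when the EMs share an unknown shape. Two specimens suffice for any number of overlapping EMs and almost all abundances, and $K$ linearly independent specimens always suffice. The theorem covers lognormal and Weibull EMs, which the sufficiently scattered condition excludes. It does not contain the volume theorems, since those allow EMs of unrelated shapes.

Several questions remain. First, we have no explicit bound on the constants in Theorem~\ref{T:stab} or on the number of moments in Proposition~\ref{P:mom}. Second, without the condition in (iii) we prove consistency, but no rate, for the shape itself. Third, our results are theoretical, and CSC-EMA has yet to be tried on measured sediments.

\end{document}
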